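\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\xs}{x^{\star}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Eproof}{\hfill$\square$}

\begin{document}
\title{The optimal first-order complexity of composite self-concordant-like minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{First-order complexity of self-concordant-like minimization}
\institute{}
\maketitle

\begin{abstract}
We determine the deterministic first-order complexity of minimizing the sum of an $M$-self-concordant-like function and a convex function with a tractable proximal operator. Let $\kappa\ge2$ bound the condition number of the Hessian at the solution, and let $R$ bound the initial distance. In unrestricted dimension, coming within distance $\varepsilon\le R/2$ of the solution takes
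\[
\Theta\Big(\sqrt\kappa\,\ln(R/\varepsilon)+\sqrt{\kappa MR}+MR\sqrt{\ln(2+MR)}\Big)
\]
oracle calls. This strengthens a theorem of Tran-Dinh, Li and Cevher, whose linear rate is local and requires $\kappa<3$. The bound is attained by an accelerated proximal-gradient algorithm with a new backtracking rule. We also give the optimal complexity when the Hessian may be singular. Neither result assumes a Lipschitz gradient.
\end{abstract}

\section{Introduction}
We study first-order methods for the problem
\begin{equation}\label{eq:prob}
F^\star:=\min_{x\in\R^n}\{F(x):=f(x)+g(x)\},
\end{equation}
where $g$ is proper, closed and convex, and $f$ is smooth and convex. In Poisson regression, matrix scaling and geometric programming, $f$ contains exponentials, so $\nabla f$ is not Lipschitz continuous. These losses share the following structure with the logistic loss.

\begin{definition}
A convex function $f\in C^3(\R^n)$ is $M$-self-concordant-like if
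\begin{equation}\label{eq:scl}
|D^3f(x)[v,w,w]|\le M\|v\|\,D^2f(x)[w,w]\qquad\text{for all }x,v,w\in\R^n,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm.
\end{definition}

The notion goes back to Bach \cite{Bach10} and is also called quasi-self-concordance. Tran-Dinh, Li and Cevher \cite{TLC} introduce it through the case $v=w$, but their convergence proofs use \eqref{eq:scl} in full (see their Theorem~3). Like \cite{Doikov,Sun}, we take \eqref{eq:scl} as the definition.

The main theorem of \cite{TLC} (Theorem~1 there) shows that a proximal-gradient method converges to the solution $\xs$. It gives a local linear rate under a hypothesis that forces the condition number $\kappa$ of $\nabla^2f(\xs)$ to be less than $3$. Its authors suspected that this restriction is not intrinsic, and left fast variants for future work.

Removing the restriction qualitatively is easy. On the ball of radius $R$ around $\xs$, the condition number of $f$ is at most $\kappa e^{2MR}$, so classical theory gives $\sqrt\kappa\,e^{O(MR)}\ln(R/\varepsilon)$ iterations. The curvature can indeed vary exponentially on this ball. The question is how much of that variation an algorithm has to pay for.

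\smallskip\noindent\textbf{Contributions.} Suppose that $\mu I\preceq\nabla^2f(\xs)\preceq LI$ and $\|x^0-\xs\|\le R$.
\begin{enumerate}
\item We prove that, up to logarithms, curvature far above $L$ occurs only where the gradient is strongly correlated with the direction away from $\xs$ (Lemma~\ref{le:curv}). We design a backtracking rule that turns this inequality into progress.
\item For every $\kappa=L/\mu$, every $g$ and every starting point, we obtain the complexity stated in the abstract (Theorem~\ref{th:main}). For $\mu=0$, we reach $F(x)-F^\star\le\varepsilon$ with $O(\sqrt{LR^2/\varepsilon}+MR\sqrt{\ln(2+MR)})$ calls (Theorem~\ref{th:convex}). Both counts include all backtracking and all proximal operations.
\item We prove that both bounds are optimal among deterministic methods, up to absolute constants (Theorem~\ref{th:lower}). In particular, the factor $\sqrt{\ln(2+MR)}$ is necessary even when $g=0$ and $\kappa=2$.
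\end{enumerate}

\noindent\textbf{Relation to prior work.}
Newton-type methods for \eqref{eq:scl} are well developed \cite{Ball,Doikov,Sun}, but they solve subproblems involving the full Hessian. Among first-order results, Bach \cite{Bach14} exploits strong convexity at the solution for losses with bounded gradients. The closest bound we know in our parameters is that of Moshtaghifar et al.\ \cite{DADA}. For $g=0$, it is $LR^2/\varepsilon+(MR)^2$ up to logarithmic factors.

Accelerated rates with an additive start-up cost are known under the global assumption $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$ \cite{BK,Tyurin,Vankov}. Lobanov \cite{Lobanov} treats the weaker assumption $\|\nabla^2f\|\le H_0+H_1(f-\min f)$ with $g=0$. His start-up cost is of order $(1+R\sqrt{H_1})(1+\ln(\Delta_0/\varepsilon))$ when the initial gap is at most $\Delta_0$. Without a gap bound it is of order $(H_1R^2)^{3/5}$, and this exponent is optimal for his class. In our class the gap can be exponential in $MR$. Thus, even granting $H_0\asymp L$ and $H_1\asymp M^2$, these results would give $(MR)^{6/5}$. Techniques that we borrow are credited where they are used.

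\smallskip\noindent\textbf{Paper organization.}
Section~\ref{sec:prelim} fixes the setting and states the curvature inequality. Section~\ref{sec:alg} gives the algorithms and their complexity, and Section~\ref{sec:lower} gives the lower bounds. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Basic definitions}
We write $\Lambda(x):=\|\nabla^2f(x)\|$ and $D_f(y,x):=f(y)-f(x)-\ip{\nabla f(x),y-x}$. The symbols $O$, $\Omega$ and $\Theta$ hide only absolute constants. Condition \eqref{eq:scl} implies \cite[Lemma~2.5]{Doikov}
\begin{equation}\label{eq:hess}
e^{-M\|y-x\|}\nabla^2f(x)\preceq\nabla^2f(y)\preceq e^{M\|y-x\|}\nabla^2f(x).
\end{equation}
The operator $\prox_{ag}(z):=\arg\min_p\{ag(p)+\frac12\|p-z\|^2\}$ is nonexpansive. For fixed $z$ and $\xi$, the step length $r(a):=\|\prox_{ag}(z-a\xi)-z\|$ has the standard property (cf.\ \cite{Nes13})
\begin{equation}\label{eq:mono}
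r(a)\le r(a')\le(a'/a)\,r(a)\qquad(0<a\le a').
\end{equation}

\subsection{The problem class and its curvature}
Let $M\ge0$, $R,L>0$ and $0\le\mu\le L$. The class $\Cc(M,L,\mu,R)$ consists of all problems \eqref{eq:prob}, in any dimension and with a starting point $x^0$, such that $f$ is $M$-self-concordant-like and some minimizer $\xs$ satisfies
\[
\|x^0-\xs\|\le R,\qquad\mu I\preceq\nabla^2f(\xs)\preceq LI.
\]
We call the problem \emph{normalized} if $M=L=1$. For $M>0$, replacing $F$ by $(M^2/L)F(\cdot/M)$ normalizes it. The radius becomes $MR$, and a tolerance $\varepsilon$ on the objective becomes $M^2\varepsilon/L$.

Our algorithms use $f$ and $g$ only through $D_f$ and $\prox_{ag}(z-a\nabla f(y))$. Neither changes when an affine function is moved from $f$ to $g$. Since $-\nabla f(\xs)\in\partial g(\xs)$, we may therefore analyze a normalized problem under the convention
\begin{equation}\label{eq:conv}
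M=L=1,\qquad\xs=0,\qquad f(0)=g(0)=0,\qquad f\ge0,\quad g\ge0.
\end{equation}
Then $\nabla f(0)=0$, $\prox_{ag}(0)=0$, and $S(y):=\ip{\nabla f(y),y}\ge f(y)$. Lemmas \ref{le:curv}--\ref{le:warm} are stated under \eqref{eq:conv}.

\begin{lemma}\label{le:curv}
For all $y,q\in\R^n$:
\begin{itemize}
\item[a)] $\ip{\nabla f(y),q}\le S(y)+e^{\|q\|}$.
\item[b)] If $\Lambda(y)\ge100$, then $\Lambda(y)\ln\Lambda(y)\le20\,S(y)$.
\end{itemize}
\end{lemma}

In the original units, b) says that whenever $\Lambda(y)\ge100L$,
\[
\Lambda(y)\ln\big(\Lambda(y)/L\big)\le20M^2\ip{\nabla f(y)-\nabla f(\xs),y-\xs}.
\]
The logarithm on the left is what takes the start-up cost below $(MR)^{6/5}$.

\section{Our accelerated framework}\label{sec:alg}
We first describe a backtracking procedure that uses no problem constants. We then add a warm start, and finally restarts.

\subsection{Accelerated steps with recursive halving}
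Algorithm~\ref{alg:step} acts on a pair $(x,z)$ with $x\in\mathrm{dom}(g)$ and advances a clock from $t$ to $t+h$, where $h\in(0,1]$. We measure progress by the energy
\[
E:=e^tF(x)+\tfrac12\|z\|^2.
\]
Step~2 is the accelerated step of \cite{AT,Tseng}. As in \cite{CD}, the weight $e^t$ grows more slowly than this step would allow. The new feature is Step~3. As in adaptive quadrature, a rejected step is replaced by \emph{two} steps of half the length.

\begin{algorithm}[ht]
\caption{(The procedure $\textsc{Step}(t,h)$)}\label{alg:step}
\begin{algorithmic}
\STATE 1. Set $A:=e^t$, $a:=A(e^{2h}-1)$ and $\tau:=a/(A+a)=1-e^{-2h}$.
\STATE 2. Set $y:=(1-\tau)x+\tau z$, $z^+:=\prox_{ag}(z-a\nabla f(y))$ and $x^+:=(1-\tau)x+\tau z^+$.
\STATE 3. If $(A+a)D_f(x^+,y)\le\frac14\|z^+-z\|^2$, \emph{accept}: set $(x,z):=(x^+,z^+)$. Otherwise \emph{reject}: call $\textsc{Step}(t,h/2)$ and then $\textsc{Step}(t+h/2,h/2)$.
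\end{algorithmic}
\end{algorithm}

Apart from its two children, a call costs one gradient, two values of $f$ and one proximal operation.

\begin{lemma}\label{le:descent}
An accepted call decreases $E$ by at least $\frac14\|z^+-z\|^2$. If $\|x^+-y\|\le\frac12$, it also decreases $E$ by at least $\frac a4(S(y)-e)$.
\end{lemma}

A rejection indicates high curvature near $y$, but the discarded step makes no progress. The second half-step returns to the neighborhood of $y$ and collects the progress promised by Lemma~\ref{le:curv}.

\begin{lemma}\label{le:pair}
Suppose that $\textsc{Step}(t,h)$ is rejected, that both its children are accepted, and that $\Lambda_0:=1/(36e^th^2)\ge100$. Then the two children together decrease $E$ by at least $\frac1{5760}\min\{h^{-2},\,h^{-1}\ln\Lambda_0\}$.
\end{lemma}

Charging the rejections to these decreases bounds the total work.

\begin{lemma}\label{le:count}
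Let $U,T\ge1$ be integers. Call $\textsc{Step}(i,1)$ for $i=-U,\dots,T-1$, starting from a pair with energy $E_0$ at time $-U$. The process terminates with $F(x)\le e^{-T}E_0$. For every $P\ge2$, the total number of calls is
\[
O\big(e^{T/2}+P\ln(PU)+U\sqrt P+E_0/P\big).
\]
\end{lemma}

\subsection{Accelerated proximal-gradient algorithm}
The value $F(x^0)$ may be $e^R$ or larger, which would make $U$ too large. Algorithm~\ref{alg:main} therefore begins with long clipped steps. This is a composite version of the normalized gradient argument \cite[Sect.~3.2]{Nes04}. That argument is applied to \eqref{eq:scl} in \cite{DADA}, and normalized steps precede acceleration in \cite{Lobanov}.

\begin{algorithm}[ht]
\caption{(Accelerated proximal-gradient algorithm)}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Initialization:} Given $x^0,M,L,R,\varepsilon$, replace $M$ by $\max\{M,100/R\}$ and normalize. Below, $R\ge100$ and $\varepsilon$ denote the normalized values. Set $z:=x^0$, $\rho:=\sqrt{R\ln R}$, $J:=\lceil3R\rceil$ and $b_j:=2^{-j}e^{-\rho}$.
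\STATE 1. Write $p_j:=\prox_{b_jg}(z-b_j\nabla f(z))$. Find by bisection the least $j\in\{0,\dots,J\}$ with $\|p_j-z\|\le\rho$. If there is none, take $j:=J$.
\STATE 2. If $j\ge1$, set $z:=p_j$ and go to Step 1. Otherwise set $x:=p_0$.
\STATE 3. Set $U:=\lceil3\rho\rceil$ and $T:=\lceil\ln(R^2/\varepsilon)\rceil$. Call $\textsc{Step}(i,1)$ for $i=-U,\dots,T-1$, and return $x$ in the original units.
\end{algorithmic}
\end{algorithm}

The bisection in Step~1 is valid by \eqref{eq:mono}.

\begin{lemma}\label{le:warm}
Steps 1 and 2 use $O(R)$ gradients and proximal operations in total. They end with $\|z\|\le R$ and $F(x)\le11e^{3\rho}$.
\end{lemma}

\begin{theorem}\label{th:convex}
Let $0<\varepsilon\le LR^2/4$. On every problem in $\Cc(M,L,0,R)$, Algorithm~\ref{alg:main} returns $x$ with $F(x)-F^\star\le\varepsilon$. It uses $O(\mathcal N_0)$ evaluations of $f$, $\nabla f$ and the proximal operator, where
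\[
\mathcal N_0:=\sqrt{LR^2/\varepsilon}+MR\sqrt{\ln(2+MR)}.
\]
\end{theorem}

\subsection{Restarted algorithm}
For $\mu>0$ we use restarts, as in \cite{NN}. Let $R_k:=2^{-k}R$. Obtain $x^{k+1}$ by running Algorithm~\ref{alg:main} from $x^k$ with radius $R_k$ and tolerance
\begin{equation}\label{eq:restart}
\varepsilon_k:=\mu R_{k+1}^2/(2+MR_{k+1}).
\end{equation}

\begin{theorem}\label{th:main}
Let $\mu>0$, $\kappa:=L/\mu$ and $0<\varepsilon\le R/2$. On every problem in $\Cc(M,L,\mu,R)$, we have $\|x^k-\xs\|\le2^{-k}R$ for all $k$. Distance $\varepsilon$ is reached after $O(\mathcal N_1)$ evaluations of $f$, $\nabla f$ and the proximal operator, where
\[
\mathcal N_1:=\sqrt\kappa\,\ln(R/\varepsilon)+\sqrt{\kappa MR}+MR\sqrt{\ln(2+MR)}.
\]
\end{theorem}

\noindent\textbf{Linear convergence.}
The first term of $\mathcal N_1$ is the worst-case cost of minimizing a quadratic with condition number $\kappa$. The other two do not depend on $\varepsilon$. The second pays for curvature that decays away from $\xs$, and the third for curvature that grows. No term involves $F(x^0)$, $\nabla f(\xs)$ or the size of a level set.

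\section{Worst-case examples}\label{sec:lower}
We allow a method to know $M,L,\mu,R$ and $g$, and to compute freely between queries. A \emph{query} is a pair $(x,d)$, and the answer consists of $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)d$. This covers the Hessian--vector products used by the step-size rule of \cite{TLC}.

\begin{theorem}\label{th:lower}
The following hold for every deterministic method, even if $g=0$.
\begin{itemize}
\item[a)] If $\kappa\ge2$ and $\varepsilon\le R/2$, guaranteeing $\|x-\xs\|\le\varepsilon$ on $\Cc(M,L,\mu,R)$ requires $\Omega(\mathcal N_1)$ queries.
\item[b)] If $\varepsilon\le LR^2/4$, guaranteeing $F(x)-F^\star\le\varepsilon$ on $\Cc(M,L,0,R)$ requires $\Omega(\mathcal N_0)$ queries.
\end{itemize}
\end{theorem}

We use the resisting-oracle technique \cite{NY} in the form given in \cite{CDHS}. A function $\bar f$ on $\R^N$ is a \emph{zero-chain} if $\partial_l\bar f(x)=0$ whenever $l\ge2$ and $x_{l-1}=\dots=x_N=0$. The first terms of $\mathcal N_0$ and $\mathcal N_1$ come from the classical quadratic chains \cite{Nes04}. The remaining terms need new examples.

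\subsection{An example with decaying curvature}
We add to a badly conditioned quadratic chain a term with bounded gradient. This term repairs the conditioning at the solution and preserves the zero-chain property.

\begin{lemma}\label{le:exA}
For all integers $k,m\ge1$ there is a $4$-self-concordant-like zero-chain $\bar f$ on $\R^{mk}$ whose minimizer $\bar x\neq0$ consists of $m$ identical blocks and satisfies $\|\bar x\|\le5m^2$ and $\frac13I\preceq\nabla^2\bar f(\bar x)\preceq5k^2I$.
\end{lemma}

\subsection{An example with growing curvature}
Here the chain consists of windows of lengths about $m^2/j$, for $j=m^2,\dots,m$. They are combined by a smoothed maximum in which window $j$ has scale $e^{\sqrt j}$. The harmonic sum of the lengths produces the logarithm.

\begin{lemma}\label{le:exB}
There are absolute constants $M_0$ and $K$ such that, for every sufficiently large integer $m$, there is an $M_0$-self-concordant-like zero-chain $\bar f$ on $\R^N$ with $N=\Theta(m^2\ln m)$ and the following properties. Its minimizer is $\bar x=8Km(1,\dots,1)$, we have $I\preceq\nabla^2\bar f(\bar x)\preceq2I$, and $\bar f(x)-\bar f(\bar x)\ge\|\bar x\|^2$ whenever $x_N=0$.
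\end{lemma}

\section{Conclusions}
The first-order complexity of \eqref{eq:prob} is determined by $M$, $R$, the tolerance and the extreme eigenvalues of the single matrix $\nabla^2f(\xs)$. No upper restriction on its condition number is needed. Our algorithm takes these bounds as input, and our lower bounds concern deterministic methods in high dimension. We have not addressed adaptation to unknown parameters or lower bounds for randomized methods.

\appendix
\section{Appendix: Proofs of the technical results}

\subsection{Elementary properties}
To prove \eqref{eq:mono}, put $q:=z-\prox_{ag}(z-a\xi)$, and define $q'$ likewise with $a'$. Monotonicity of $\partial g$ gives $\ip{q/a-q'/a',q'-q}\ge0$. By the Cauchy--Schwarz inequality, $(\|q\|-\|q'\|)(\|q\|/a-\|q'\|/a')\le0$, which implies \eqref{eq:mono}.

Under \eqref{eq:conv}, integrating \eqref{eq:hess} gives
\begin{equation}\label{eq:basic}
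\Lambda(x)\le e^{\|x\|},\qquad\|\nabla f(x)\|\le e^{\|x\|},\qquad D_f(y,x)\le\Lambda(x)e^{\|y-x\|}.
\end{equation}
For $p=\prox_{ag}(z-a\xi)$, comparing $p$ with $0$ in the strongly convex proximal subproblem gives
\begin{equation}\label{eq:three}
2a\big(\ip{\xi,p}+g(p)\big)\le\|z\|^2-\|p\|^2-\|p-z\|^2.
\end{equation}

The examples use $\Gamma(y):=\sqrt{1+\|y\|^2}$, in any dimension. It satisfies $\|\nabla\Gamma\|\le1$ and $\Gamma^{-3}I\preceq\nabla^2\Gamma\preceq\Gamma^{-1}I$. Since $\Gamma^2$ is quadratic,
\[
\Gamma\,D^3\Gamma[v,w,w]=-D\Gamma[v]\,D^2\Gamma[w,w]-2D\Gamma[w]\,D^2\Gamma[v,w].
\]
Here $D\Gamma[w]^2\le\Gamma^3D^2\Gamma[w,w]$ and $D^2\Gamma[v,w]^2\le\Gamma^{-1}\|v\|^2D^2\Gamma[w,w]$. Hence $\Gamma$ is $3$-self-concordant-like.

\subsection{Proof of Lemma~\ref{le:curv}: The curvature inequality}
Fix $v\in\R^n$ and let $\tilde f(p):=D_f(v+p,v)$, a nonnegative convex function. By \eqref{eq:basic}, $\tilde f(q)\le e^{\|v\|+\|q\|}$. Comparing two parallel segments by \eqref{eq:hess}, we get
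\[
\ip{\nabla\tilde f(y),y}=\int_0^1D^2f(v+ty)[y,y]\,dt\le e^{\|v\|}\int_0^1D^2f(ty)[y,y]\,dt=e^{\|v\|}S(y).
\]
Convexity gives $\ip{\nabla\tilde f(y),q-y}\le\tilde f(q)$. Therefore
\begin{equation}\label{eq:shift}
\ip{\nabla f(y+v)-\nabla f(v),q}\le e^{\|v\|}\big(S(y)+e^{\|q\|}\big).
\end{equation}
The case $v=0$ is a).

For b), write $\Lambda=\Lambda(y)$, let $v$ be a unit eigenvector of $\nabla^2f(y)$ for $\Lambda$, and put $r:=\frac12\ln\Lambda$. Add \eqref{eq:shift} with $q=rv$ to a) with $q=-rv$:
\[
r\big(\ip{\nabla f(y+v)-\nabla f(y),v}-\ip{\nabla f(v),v}\big)\le(e+1)\big(S(y)+\sqrt\Lambda\big).
\]
By \eqref{eq:hess}, the bracket on the left is at least $(1-e^{-1})\Lambda-(e-1)\ge0.6\Lambda$. Hence $0.3\Lambda\ln\Lambda\le4S(y)+4\sqrt\Lambda$. For $\Lambda\ge100$ we have $4\sqrt\Lambda\le0.1\Lambda\ln\Lambda$, and b) follows.\Eproof

\subsection{Proof of Lemma~\ref{le:descent}: Decrease of the energy}
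By convexity of $f$ and $g$,
\[
F(x^+)\le(1-\tau)F(x)+\tau\big(f(y)-S(y)+\ip{\nabla f(y),z^+}+g(z^+)\big)+D_f(x^+,y).
\]
Multiply by $A+a$, and use \eqref{eq:three} and the acceptance test:
\[
(A+a)F(x^+)+\tfrac12\|z^+\|^2\le E-a\big(S(y)-f(y)\big)-\tfrac14\|z^+-z\|^2.
\]
The new weight is $Ae^h$, and $A+a-Ae^h=Ae^h(e^h-1)\ge a/2$. Since $S\ge f$ and $F\ge f\ge0$, the energy decreases by at least
\[
\tfrac14\|z^+-z\|^2+\tfrac a2\big(S(y)-f(y)+f(x^+)\big),
\]
and both terms are nonnegative. If $\|x^+-y\|\le\frac12$, then Lemma~\ref{le:curv}a) with $q=2(y-x^+)$ gives $f(y)-f(x^+)\le\ip{\nabla f(y),y-x^+}\le\frac12(S(y)+e)$. This proves the second claim.\Eproof

\subsection{Proof of Lemma~\ref{le:pair}: Progress after a rejection}
Let $A,a,\tau,y,z^+,x^+$ belong to the rejected call, which starts from $(x,z)$. Let the children produce $(x_1,z_1)$ and $(x_2,z_2)$. Both use the coefficient $\tau'=1-e^{-h}$. The second has step-size $a_2=Ae^{h/2}(e^h-1)$ and evaluates the gradient at
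\[
y_2=(1-\tau')x_1+\tau'z_1=(1-\tau)x+\tau z_1.
\]
Thus $y-y_2=\tau(z-z_1)$ and $x^+-y_2=\tau(z^+-z_1)$. For $h\le1$,
\begin{equation}\label{eq:sizes}
\tau\le2h,\quad a\tau=4A\sinh^2h\le6Ah^2,\quad a_2\ge Ah,\quad a/a_2=2\cosh\tfrac h2\in[2,3].
\end{equation}
Put $\delta:=1/(10h)$. If $\|z_1-z\|>\delta$ or $\|z_2-z_1\|>\delta$, then Lemma~\ref{le:descent} gives a decrease of $1/(400h^2)$, and we are done. So assume that both norms are at most $\delta$.

We claim that $\Lambda(y_2)>\Lambda_0$. Otherwise \eqref{eq:hess} and \eqref{eq:sizes} give $a\tau\Lambda\le e/6<\frac12$ on the closed unit ball $B$ around $y_2$. Since $\|y-y_2\|\le\tau\delta\le1$, we have $y\in B$ and $a\|\nabla f(y)-\nabla f(y_2)\|\le\delta$. Let $p:=\prox_{ag}(z_1-a\nabla f(y_2))$. Nonexpansiveness gives $\|z^+-p\|\le2\delta$, and \eqref{eq:mono} gives $\|p-z_1\|\le3\|z_2-z_1\|\le3\delta$. Hence $\|x^+-y_2\|\le5\tau\delta\le1$, so $x^+\in B$. It follows that
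\[
(A+a)D_f(x^+,y)\le\tfrac12a\tau\big(\max_B\Lambda\big)\|z^+-z\|^2\le\tfrac14\|z^+-z\|^2,
\]
which contradicts the rejection.

Lemma~\ref{le:curv}b) now gives $S(y_2)\ge\frac1{20}\Lambda_0\ln\Lambda_0>2e$. Also $\|x_2-y_2\|\le\tau'\delta\le\frac12$. By Lemma~\ref{le:descent}, the second child decreases $E$ by at least $a_2S(y_2)/8\ge(\ln\Lambda_0)/(5760h)$.\Eproof

\subsection{Proof of Lemma~\ref{le:count}: The number of calls}
By Lemma~\ref{le:descent}, every pair reached has $E\le E_0$, so $z$ stays bounded. So does $x$, which is a convex combination of its initial value and the points $z$. Since $a\le e^{T+2}$ and $\|z^+\|\le\|z\|+a\|\nabla f(y)\|$, all trial points lie in one fixed ball. On this ball $\Lambda$ is bounded, so by \eqref{eq:sizes} every call with sufficiently small $h$ is accepted. The recursion therefore has bounded depth and terminates, with $e^TF(x)\le E_0$.

The calls made within $\textsc{Step}(i,1)$ form a binary tree whose internal nodes are the rejected calls. Put
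\[
u_i:=\max\{1,-i\},\qquad n_i:=100\max\{e^{i/2},\sqrt P,P/u_i\}.
\]
Call a node of this tree \emph{short} if $h\le1/n_i$. At most $2n_i$ nodes are not short. Summing separately over $i<0$ and $i\ge0$ gives
\[
\textstyle\sum_in_i=O\big(U\sqrt P+P\ln(PU)+e^{T/2}\big).
\]

It remains to count the short rejected nodes. Call such a node \emph{terminal} if both its children are accepted. Every short rejected node is a terminal node or an ancestor of one.

Consider a terminal node $(t,h)$ in tree $i$, and let $w:=1/(n_ih)\ge1$. It has at most $1+\log_2w\le2w$ short ancestors, counting itself. Since $t\le i+1$, we have
\[
\Lambda_0\ge n_i^2/(100e^i)\ge100\max\{1,e^{-i}\},
\]
so Lemma~\ref{le:pair} applies and $\ln\Lambda_0\ge u_i$. Moreover, $h^{-2}=n_i^2w^2\ge Pw$ and $u_i/h=u_in_iw\ge Pw$. The children of this node thus decrease $E$ by at least $Pw/5760$.

Distinct terminal nodes have distinct children, and $E\ge0$. Hence the numbers $w$, over all trees, sum to at most $5760E_0/P$, and there are $O(E_0/P)$ short rejected nodes. Finally, the number of calls is $U+T$ plus twice the number of rejections.\Eproof

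\subsection{Proof of Lemma~\ref{le:warm}: The warm start}
Suppose that $\|z\|\le R$ and that Step~1 selects $j\ge1$. Write $p=p_j$. By \eqref{eq:mono}, $\|p-z\|>\rho/2$.

We claim that $b_je^{\|p-z\|}\le1$. This is clear if $\|p-z\|\le\rho$. Otherwise $j=J$ and $b_J\le e^{-\rho-2R}$. Then \eqref{eq:basic} gives $\|p\|\le R+b_Je^R\le R+1$, so $\|p-z\|\le2R+1$ and the claim again holds.

Lemma~\ref{le:curv}a) with $q=z-p$ gives $-\ip{\nabla f(z),p}\le e^{\|p-z\|}$. By \eqref{eq:three},
\[
\|p\|^2\le\|z\|^2-\rho^2/4+2\le\|z\|^2-\rho^2/5.
\]
Thus $\|z\|\le R$ is preserved, and $z$ is updated at most $5R/\ln R$ times. Each pass uses one gradient and $O(\ln R)$ proximal operations.

In the last pass, $x=p_0$ and $\|x-z\|\le\rho$. Since $R^2\le e^\rho$ for $R\ge100$, \eqref{eq:three} gives
\[
\ip{\nabla f(z),x}+g(x)\le\tfrac12e^{2\rho}.
\]
Lemma~\ref{le:curv}a) with $q=2(z-x)$ gives $\ip{\nabla f(z),z-x}\le\frac12(S(z)+e^{2\rho})$. Adding the two inequalities yields $S(z)\le2e^{2\rho}$. By Lemma~\ref{le:curv}b), $\Lambda(z)\le\max\{100,5S(z)\}\le10e^{2\rho}$. Using \eqref{eq:basic},
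\[
F(x)=f(z)-S(z)+\ip{\nabla f(z),x}+g(x)+D_f(x,z)\le\tfrac12e^{2\rho}+10e^{3\rho}.
\]
This is at most $11e^{3\rho}$.\Eproof

\subsection{Proof of Theorems \ref{th:convex} and \ref{th:main}: Upper bounds}
In normalized units, Lemma~\ref{le:warm} shows that Step~3 starts with $E_0\le11+R^2/2\le R^2$. By Lemma~\ref{le:count}, the output satisfies $F(x)\le\varepsilon$. Take $P:=R/\sqrt{\ln R}$. Then $U\sqrt P=O(R(\ln R)^{1/4})$, while $P\ln(PU)$ and $E_0/P$ are $O(R\sqrt{\ln R})$. The total cost is $O(R/\sqrt\varepsilon+R\sqrt{\ln R})$. Returning to the original units proves Theorem~\ref{th:convex}.

For Theorem~\ref{th:main}, work in the original units and let $r:=\|x-\xs\|$. The optimality condition and \eqref{eq:hess} give
\[
F(x)-F^\star\ge D_f(x,\xs)\ge\mu r^2\int_0^1(1-t)e^{-tMr}dt\ge\frac{\mu r^2}{2+Mr}.
\]
The last step uses $e^{-s}+s-1\ge s^2/(2+s)$, which holds because $(2+s)e^{-s}+s-2$ vanishes at $0$ and increases. The function $r^2/(2+Mr)$ is strictly increasing. Hence \eqref{eq:restart} and Theorem~\ref{th:convex} give $\|x^k-\xs\|\le R_k$ by induction. Run $k$ costs
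\[
O\big(\sqrt\kappa+\sqrt{\kappa MR_k}+MR_k\sqrt{\ln(2+MR)}\big).
\]
Summing over $0\le k<\lceil\log_2(R/\varepsilon)\rceil$ gives $O(\mathcal N_1)$.\Eproof

\subsection{Proof of Lemma~\ref{le:exA}: Decaying curvature}
Let $N:=mk$ and $\ell:=2m^{3/2}$. For $x\in\R^N$, put $\xi_i:=x_i/\sqrt k$ if $k$ divides $i$, and $\xi_i:=x_i$ otherwise. Put $\xi_0:=\pi\ell/(2\sqrt k)$ and $\theta(t):=\ell\cos(t/\ell)$. Define
\[
\bar f(x):=\frac{k^2}2\sum_{i=1}^N(\xi_i-\xi_{i-1})^2+\Gamma\big(\theta(x_k),\theta(x_{2k}),\dots,\theta(x_{mk})\big).
\]
The second term is even in each variable, so $\bar f$ is a zero-chain. Both terms are minimal at the point $\bar x$ where all $\xi_i$ equal $\xi_0$. This point has $m$ identical blocks, and $\|\bar x\|^2\le2m(\pi\ell/2)^2\le25m^4$.

Fix a direction $w$. Let $\omega_i$ be the corresponding increment of $\xi_i$, with $\omega_0=0$, and let $\hat w:=(w_k,w_{2k},\dots,w_{mk})$. The quadratic term has second derivative $\Qc:=k^2\sum_i(\omega_i-\omega_{i-1})^2\le4k^2\|w\|^2$.

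At $\bar x$, the second derivative of $\bar f$ is $\Qc+\|\hat w\|^2$. For $(j-1)k<i<jk$,
\[
w_i^2\le\frac2k\hat w_j^2+2k\sum_{(j-1)k<l\le jk}(\omega_l-\omega_{l-1})^2.
\]
Summing gives $\|w\|^2\le3\|\hat w\|^2+2\Qc$. This proves the bounds on $\nabla^2\bar f(\bar x)$.

Now consider any $x$, and take products of vectors entrywise. By the Cauchy--Schwarz inequality, $\hat w_j^2=k\omega_{jk}^2\le m\Qc$. Since $|\theta^{(p)}|\le\ell^{1-p}$, every unit vector $v$ satisfies
\[
\|\theta''\hat w^2\|\le\Qc/2,\qquad\|\theta''\hat v\hat w\|^2\le\Qc/4,\qquad\|\theta'''\hat v\hat w^2\|\le\Qc/4.
\]
With $\Hc:=D^2\Gamma[\theta'\hat w,\theta'\hat w]\ge0$, we obtain
\[
D^2\bar f[w,w]=\Qc+\Hc+D\Gamma[\theta''\hat w^2]\ge\Hc+\Qc/2,
\]
so $\bar f$ is convex. Next,
\begin{align*}
D^3\bar f[v,w,w]={}&D^3\Gamma[\theta'\hat v,\theta'\hat w,\theta'\hat w]+2D^2\Gamma[\theta'\hat w,\theta''\hat v\hat w]\\
&+D^2\Gamma[\theta'\hat v,\theta''\hat w^2]+D\Gamma[\theta'''\hat v\hat w^2].
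\end{align*}
In absolute value, the four terms are at most $3\Hc$, $\Hc+\Qc/4$, $\Qc/2$ and $\Qc/4$. Their sum is at most $4D^2\bar f[w,w]$.\Eproof

\subsection{Proof of Lemma~\ref{le:exB}: Growing curvature}
\noindent\textbf{A smoothed maximum with many scales.}
Given finitely many $c_j>0$ and a vector $\phi=(\phi_j)$, define
\[
p_j(t):=e^{\phi_j-t/c_j},\qquad Z(t):=\sum_jp_j(t),\qquad G(\phi):=\int_0^\infty\frac{Z}{1+Z}\,dt.
\]
This is the expectation of $\max\{0,\max_jc_j(\phi_j+\zeta_j)\}$ when $\zeta$ has the multivariate logistic law of \cite{MA}. We have $G_j:=\partial_jG=\int_0^\infty p_j(1+Z)^{-2}dt$ and
\[
\partial_i\partial_jG=\delta_{ij}G_j-W_{ij},\qquad W_{ij}:=2\int_0^\infty\frac{p_ip_j}{(1+Z)^3}\,dt.
\]
Let $V_j:=p_j(0)(1+Z(0))^{-2}$. Integrating the $t$-derivative of $p_j(1+Z)^{-2}$ gives $G_j=c_jV_j+\sum_iW_{ij}c_j/c_i$. Hence
\[
D^2G[\omega,\omega]=\sum_jc_jV_j\omega_j^2+\sum_{i<j}\frac{W_{ij}}{c_ic_j}(c_i\omega_i-c_j\omega_j)^2.
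\]
Along a direction $\nu$, the logarithmic derivatives of $p_j$ and $1+Z$ are at most $\|\nu\|_\infty$ in absolute value. Also, the matrix $W$ is positive semidefinite. Therefore
\begin{equation}\label{eq:G}
\begin{gathered}
0\le D^2G[\omega,\omega]\le\textstyle\sum_jG_j\omega_j^2,\qquad|DG_j[\nu]|\le3\|\nu\|_\infty G_j,\\
|D^3G[\nu,\omega,\omega]|\le5\|\nu\|_\infty D^2G[\omega,\omega].
\end{gathered}
\end{equation}
Both $G$ and $\sum_jG_j$ are at most $\sum_jc_je^{\phi_j}$. In the other direction, $Z\ge-(\min_jc_j)Z'$, so
\begin{equation}\label{eq:Glow}
G\ge\textstyle\sum_jG_j\ge\frac12\min_jc_j\qquad\text{if some }\phi_j\ge0.
\end{equation}

\noindent\textbf{The construction.}
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. In any dimension, put $\Pi(\xi):=\xi_1\chi(\|\xi\|^2)$. Then $|\Pi|\le1$, $\Pi$ vanishes outside the unit ball, and its first three derivatives have norm at most an absolute constant $C_0\ge1$. Set $\eta:=1/(6C_0)$, and fix $K\ge2$ with $e^{4-K/6}\le\eta/(12C_0)$. Below, $C$ denotes absolute constants and $m$ is sufficiently large.

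For $m\le j\le m^2$, let
\[
k_j:=\lceil m^2/j\rceil,\qquad c_j:=e^{\sqrt j},\qquad u_j:=K\sqrt j.
\]
Set $n_{m^2}:=1$ and $n_{j-1}:=n_j+k_j$. Then $N:=n_{m-1}=\Theta(m^2\ln m)$. \emph{Window} $j$ consists of the coordinates $n_j,\dots,n_{j-1}$. With $\beta_j:=\sqrt j/(2m)$, define the linear maps
\[
s_j(x):=\beta_jx_{n_j},\qquad d_j(x):=(x_i-x_{i+1})_{n_j\le i<n_{j-1}},
\]
where $s_j$ is also defined for $j=m-1$. Let $X:=8Km$ and $b(x):=\frac1{2NX}\sum_i\Gamma(x_i)$. Define $\phi_j:=\psi_j+\pi_j$ by
\[
\psi_j:=u_j+\Gamma(d_j)+\tfrac12\Gamma(s_{j-1})-s_j+b,\qquad\pi_j:=\eta\,\Pi(s_j/\eta,d_j),
\]
except that $\pi_{m^2}:=0$. The functions $\psi_j$ are convex. The nonconvex term $\pi_j$ cancels $-s_j$ while window $j$ is zero. The gradients and Hessians of all $\psi_j$ and $\pi_j$ have norm at most $C$.

Finally, let $\bar x:=X(1,\dots,1)$, $\gamma:=\bar x+\nabla(G\circ\phi)(\bar x)$, and
\[
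\bar f(x):=G(\phi(x))+\tfrac12\|x\|^2-\sum_{i=1}^N\gamma_i\big(x_i-\Pi(x_i)\big).
\]

\noindent\textbf{The zero-chain property.}
Let $l\ge2$ and $x_{l-1}=\dots=x_N=0$. The $l$-th partial derivatives of $\|d_j\|^2$, $\Gamma(s_j)$, $b$ and the separable part of $\bar f$ vanish at $x$. So $\partial_l\phi_j=0$ when $l\ne n_j$. If $l=n_j$, then $j<m^2$, $s_j=0$ and $d_j=0$. Thus $\pi_j=s_j$ near $x$, and again $\partial_l\phi_j=0$. Hence $\partial_l\bar f(x)=0$.

\smallskip\noindent\textbf{The point $\bar x$.}
Here $d_j=0$, $s_j=4u_j$ and $b\le1$, and all terms containing $\Pi$ vanish nearby. Hence $\phi_j(\bar x)\le3-u_j$ and $\sum_jc_je^{\phi_j(\bar x)}\le m^2e^{3-\sqrt m}$, which tends to $0$. By \eqref{eq:G}, the value, gradient and Hessian of $G\circ\phi$ at $\bar x$ have norm at most $1$, and the Hessian is positive semidefinite. Therefore
\begin{equation}\label{eq:atbar}
|\gamma_i-X|\le1,\qquad\nabla\bar f(\bar x)=0,\qquad I\preceq\nabla^2\bar f(\bar x)\preceq2I,\qquad\bar f(\bar x)\le1.
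\end{equation}

\noindent\textbf{Two estimates on the weights.}
Fix $x$, and evaluate each $G_j$ at $\phi(x)$. Let
\[
\mathcal I:=\{i:|x_i|\le m\},\qquad\mathcal J:=\{j<m^2:\ s_j^2/\eta^2+\|d_j\|^2\le1\}.
\]
Since $\beta_j^2k_j\le1$, every $i$ in window $j$ satisfies $|s_j-\beta_jx_i|\le\|d_j\|$. As $|\pi_j|\le\eta\le\frac12$, it follows that
\begin{equation}\label{eq:window}
\phi_j\ge u_j+b-\beta_jx_i.
\end{equation}
If $\mathcal I\ne\emptyset$, then \eqref{eq:window} shows that some $\phi_j\ge0$, so $\sum_jG_j\ge e^{\sqrt m}/2$ by \eqref{eq:Glow}. This exceeds any fixed polynomial in $m$, whereas $\partial_i^2b\ge1/(2NX\,\Gamma(m)^3)$ for $i\in\mathcal I$. Thus, for every $w$,
\begin{equation}\label{eq:back}
\sum_jG_j\,D^2b[w,w]\ge m^2\sum_{i\in\mathcal I}w_i^2.
\end{equation}

Now let $j\in\mathcal J$. Then $n_j\in\mathcal I$ and $|s_{j-1}|\le2$, and so $u_j\le\phi_j\le u_j+b+3$. Inequality \eqref{eq:window} for window $j+1$ and $i=n_j$ gives $\phi_{j+1}\ge u_j+b-1$. Also $1-c_j/c_{j+1}\ge1/(3\sqrt j)$. For $t\ge t_0:=c_ju_j/2$, it follows that $p_j(t)\le e^{4-K/6}p_{j+1}(t)$. The interval $[0,t_0]$ contributes at most $\int_0^{t_0}dt/p_j\le c_je^{-u_j/2}\le1$ to $G_j$. Therefore
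\begin{equation}\label{eq:ratio}
G_j\le\frac\eta{12C_0}\,G_{j+1}+1\qquad(j\in\mathcal J).
\end{equation}

\noindent\textbf{Convexity.}
Fix $w$. Let $Q_j:=D^2\psi_j[w,w]$ and $\Qc:=\sum_jG_jQ_j$. Since $\nabla^2\Gamma\succeq\frac13I$ on the unit ball, \eqref{eq:back} gives
\[
\Qc\ge\sum_{j\in\mathcal J}\Big(\tfrac13G_j\|d_j(w)\|^2+\tfrac16G_{j+1}s_j(w)^2\Big)+m^2\sum_{i\in\mathcal I}w_i^2.
\]
Put $B_j:=C_0\big(s_j(w)^2/\eta+\eta\|d_j(w)\|^2\big)$ for $j\in\mathcal J$, and $B_j:=0$ otherwise. Then $|D^2\pi_j[w,w]|\le B_j$. Put $B_*:=C_0(X+1)\sum_{i\in\mathcal I}w_i^2$. For unit $v$, this bounds the absolute values of $D^2[w,w]$ and $D^3[v,w,w]$ applied to $\sum_i\gamma_i\Pi(x_i)$.

We have $s_j(w)^2\le w_{n_j}^2$ and $C_0/\eta+C_0(X+1)\le m^2/2$. Together with \eqref{eq:ratio} and $C_0\eta=\frac16$, these give
\begin{equation}\label{eq:absorb}
\textstyle\sum_jG_jB_j+B_*\le\Qc/2.
\end{equation}
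With $\omega:=D\phi[w]$ and $\Hc:=D^2G[\omega,\omega]\ge0$, we conclude that
\begin{equation}\label{eq:convex}
D^2\bar f[w,w]\ge\Hc+\Qc/2+\|w\|^2.
\end{equation}
So $\bar f$ is strongly convex, and $\bar x$ is its minimizer by \eqref{eq:atbar}.

\smallskip\noindent\textbf{The third derivative.}
Let $\|v\|=1$, $\nu:=D\phi[v]$ and $\sigma_j:=D^2\phi_j[v,w]$. Then $\|\nu\|_\infty\le C$, and
\begin{align*}
D^3(G\circ\phi)[v,w,w]={}&D^3G[\nu,\omega,\omega]+2D^2G[\omega,\sigma]\\
&+\sum_jDG_j[\nu]\,D^2\phi_j[w,w]+\sum_jG_j\,D^3\phi_j[v,w,w].
\end{align*}
Up to an affine term, $\psi_j$ is a positive combination of copies of $\Gamma$ composed with linear maps of norm at most $2$. Hence $|D^3\psi_j[v,w,w]|\le6Q_j$. Since $0\preceq\nabla^2\psi_j\preceq CI$, also $D^2\psi_j[v,w]^2\le CQ_j$. The bounds on $\Pi$ show that $|D^3\pi_j[v,w,w]|$ and $D^2\pi_j[v,w]^2$ are at most $CB_j$. By \eqref{eq:G}, $2|D^2G[\omega,\sigma]|\le\Hc+\sum_jG_j\sigma_j^2$. Using \eqref{eq:G} for the other terms, and then \eqref{eq:absorb} and \eqref{eq:convex}, we get
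\[
|D^3\bar f[v,w,w]|\le C\Big(\Hc+\sum_jG_j(Q_j+B_j)\Big)+B_*\le M_0\,D^2\bar f[w,w]
\]
for an absolute constant $M_0$.

\smallskip\noindent\textbf{The objective gap.}
If $x_N=0$, then $\phi_m\ge0$ by \eqref{eq:window}, so $G\ge e^{\sqrt m}/2$ by \eqref{eq:Glow}. The separable part of $\bar f$ is at least $-N(X+2)^2$. With \eqref{eq:atbar}, this gives $\bar f(x)-\bar f(\bar x)\ge NX^2=\|\bar x\|^2$ for large $m$.\Eproof

\subsection{Proof of Theorem~\ref{th:lower}: Lower bounds}
Take $g=0$ and $x^0=0$. Consider a method that makes at most $T$ queries and has the stated guarantee. The two functions $\frac L2\|x\pm Re_1\|^2$ show that $T\ge1$.

\smallskip\noindent\textbf{Reduction to zero-chains.}
Let $\bar f$ be an $\bar M$-self-concordant-like zero-chain on $\R^N$, $N>T$, with minimizer $\bar x\ne0$ and $\bar\mu I\preceq\nabla^2\bar f(\bar x)\preceq\bar LI$. Suppose that $\bar M\|\bar x\|\le MR$ and $\bar\mu/\bar L\ge\mu/L$, where $\mu=0$ in part b). Put $\lambda:=\|\bar x\|/R$. For $V\in\R^{3N\times N}$ with orthonormal columns $v_1,\dots,v_N$, the function
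\[
f(x):=\frac L{\bar L\lambda^2}\,\bar f(\lambda V^\top x)+\frac L2\|x-VV^\top x\|^2
\]
defines a problem in $\Cc(M,L,\mu,R)$, with $\xs=V\bar x/\lambda$.

After query $t$ is posed, choose $v_t$ orthogonal to the earlier columns and to all points and directions queried so far. At the end, choose the remaining columns orthogonal to all of these and to the output $\hat x$. If query $t$ is $(x,d)$, then $V^\top(x+\alpha d)$ vanishes from coordinate $t$ onward, for every $\alpha\in\R$. By the zero-chain property, $f$ and $\nabla f$ on this line depend only on $v_1,\dots,v_t$. So the query, including the Hessian--vector product, can be answered consistently with the final $V$. The vector $w:=\lambda V^\top\hat x$ satisfies $w_i=0$ for $i>T$, and
\begin{equation}\label{eq:red}
\frac{\|\hat x-\xs\|}R\ge\frac{\|w-\bar x\|}{\|\bar x\|},\qquad\frac{F(\hat x)-F^\star}{LR^2}\ge\frac{\bar f(w)-\bar f(\bar x)}{\bar L\|\bar x\|^2}.
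\end{equation}

\noindent\textbf{The terms depending on $\varepsilon$.}
Let $\bar f(x):=\frac12\sum_{i=1}^N(x_i-\vartheta x_{i-1})^2$, with $x_0:=1$ and $0<\vartheta\le1$. Then $\bar M=0$, $\bar x_i=\vartheta^i$, and the spectrum of the Hessian lies in $[(1-\vartheta)^2,(1+\vartheta)^2]$.

For a), take $\vartheta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $N=2T$. Then \eqref{eq:red} gives $\varepsilon/R\ge\vartheta^T/\sqrt2$. Since $\ln(1/\vartheta)\le7/\sqrt\kappa$ for $\kappa\ge2$, we get $T=\Omega(\sqrt\kappa\ln(R/\varepsilon))$.

For b), take $\vartheta=1$ and $N=T+1$. Then $\bar f(w)\ge1/(2N)$, so $\varepsilon\ge LR^2/(8N^2)$ and $T=\Omega(\sqrt{LR^2/\varepsilon})$.

These bounds prove the theorem when $MR$ is below any fixed constant. From now on, let $MR$ be large.

\smallskip\noindent\textbf{The term $MR\sqrt{\ln(2+MR)}$.}
In Lemma~\ref{le:exB}, $\|\bar x\|=\Theta(m^2\sqrt{\ln m})$. Choose the largest $m$ with $M_0\|\bar x\|\le MR$. Then $N=\Theta(MR\sqrt{\ln(MR)})$. If $T\le N/2$, then \eqref{eq:red} gives $\|\hat x-\xs\|\ge R/\sqrt2$ and $F(\hat x)-F^\star\ge LR^2/2$. Hence $T>N/2$ in both a) and b). This completes b).

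\smallskip\noindent\textbf{The term $\sqrt{\kappa MR}$.}
If $\kappa<15$, this term is dominated by the previous one. Otherwise apply Lemma~\ref{le:exA} with $k=\lfloor\sqrt{\kappa/15}\rfloor$ and the largest even $m$ with $20m^2\le MR$. If $T\le mk/2$, then \eqref{eq:red} gives $\|\hat x-\xs\|\ge R/\sqrt2>\varepsilon$. Hence $T=\Omega(\sqrt{\kappa MR})$. The largest of the three lower bounds is $\Omega(\mathcal N_1)$, which proves a).\Eproof

\end{document}
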